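\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\BQL}{\mathsf{BQL}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Space Hardness of Weakly Solving Linear Systems\\ on Braced Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang showed that an accurate logarithmic-space solver for multi-commodity Laplacians, truss stiffness matrices or total variation matrices would give one for all integer systems with polynomially bounded entries and condition number. We reach the same conclusion from a solver that handles only unweighted braced square grids, with some bars missing from one row, and that gains only a $\kappa^{\gamma-1}$ fraction of the optimal energy decrease. Here $\kappa$ is the condition number and $\gamma>0$ is any constant; one gradient step already gains a $1/\kappa$ fraction. Our instances are built by projections rather than threshold circuits.

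We also give a matching algorithm for unweighted grid systems. On $N$ vertices, it improves on the gradient step by a factor of order $g\le\kappa$ in space $O(\log N+\log^2 g)$. A logarithmic-space solver with $g=2^{\omega(\sqrt{\log N})}$ would solve the general systems above in space $o(\log^2 n)$.
\end{abstract}

\section{Introduction}

How much memory is needed to solve a system $Av=b$ of $n$ linear equations? Space $O(\log^2 n)$ suffices \cite{Csa76,Ber84}. No better classical bound is known even if the entries, the condition number and the inverse error are polynomial in $n$. That case can be solved in quantum logarithmic space \cite{TS13} and is complete for the corresponding class $\BQL$ \cite{FL18,FR21}. Undirected Laplacians are easier. They have a probabilistic logspace solver \cite{DLT17} and a deterministic $\widetilde O(\log n)$-space solver \cite{MRSV17}. A recent preprint, which we do not use, proves $\LL=\mathsf{BPL}$ \cite{OAI26}.

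Kyng and Zhang \cite{KZ17} identified three extensions of Laplacians that are as hard as general systems with respect to time: 2-commodity Laplacians, 2D truss stiffness matrices and total variation matrices. Huang \cite{Hua20} implemented their reductions in $\TC^0$. He concluded that a (nearly) logspace solver for any of the three gives a (nearly) logspace solver for all systems with polynomially bounded entries and condition number. The solver in his theorem has to handle arbitrary graphs and polynomially varying weights, and it has to reach inverse polynomial error. We remove all three requirements and determine how little accuracy is enough.

\subsection{Our results}

\paragraph{General systems.}
An \emph{$(n,w)$-instance} consists of $A\in\mathbb Z^{n\times n}$ and $b\in\mathbb Z^n$, with entries of magnitude less than $2^w$, such that every nonzero singular value of $A$ is at least $2^{-w}$. To \emph{solve} it is to output $v$ with $\norm{v-A^+b}_\infty\le 2^{-w}$, where $A^+$ is the pseudoinverse. We write $\Gen(P)$ for this problem when $n$ and $2^w$ both equal $P$, rounded up to a power of two. After padding with zeros, $\Gen(P)$ with polynomial $P$ covers every least-squares problem with polynomially bounded integer entries, condition number and inverse error.

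\paragraph{Grid systems.}
Each of the $N$ vertices $(p,q)\in\{0,\dots,C\}\times\{0,\dots,R\}$ carries two unknowns $x(p,q)$ and $y(p,q)$. Together they form a vector $u$. There are three kinds of \emph{bars}, each with a linear form called its \emph{strain}:
\begin{align*}
\text{horizontal bar:}\quad & x(p+1,q)-x(p,q),\\
\text{vertical bar:}\quad & y(p,q+1)-y(p,q),\\
\text{brace of cell $(p,q)$:}\quad & (x-y)(p+1,q)-(x-y)(p,q+1).
\end{align*}
For a nonempty set of bars, let $Bu$ be the vector of strains and let $L=B^\top B$. A \emph{grid system} is $Lu=f$, where the \emph{load} $f$ is an integer vector in the range of $L$ with at most $N$ bits per entry. The matrix $L$ belongs to all three classes of Kyng and Zhang (Section~\ref{sec:classes}). Let $\kappa(L)$ be the ratio of its largest to its smallest nonzero eigenvalue.

A \emph{cracked grid} contains all horizontal bars, all vertical bars except some in a single row of cells, and some braces. The \emph{rigid motions} $(x,y)=(a+\theta q,\,a'-\theta p)$ strain no bar. A grid is \emph{minimally rigid} if these are its only strain-free vectors and it has exactly $2N-3$ bars. We use one fixed load $f_0$, defined by
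\[
f_0^\top u=x(0,2)-2x(0,1)+x(0,0).
\]

\paragraph{Accuracy.}
The function $G(u)=2f^\top u-u^\top Lu$ has maximum $G^*=f^\top L^+f$. We say that $u$ makes \emph{progress $\delta$} if $G(u)\ge\delta G^*$. Equivalently,
\[
\norm{u-L^+f}_L^2\le(1-\delta)\norm{L^+f}_L^2,\qquad\text{where }\norm{u}_L^2=u^\top Lu.
\]
So the zero vector makes progress $0$, and the usual $\eps$-approximation is progress $1-\eps^2$. One gradient step, $u=f/\norm L$, makes progress $1/\kappa(L)$. Our first theorem says that any polynomial improvement on this step is as hard as the general problem. Throughout, $S$ is nondecreasing and $S(m)\ge\log m$.

\begin{theorem}\label{thm:hard}
Fix $\gamma\in(0,1)$. Suppose that an algorithm, given a minimally rigid cracked grid with $N$ vertices and a number $\kappa\ge\kappa(L)$, uses space $S(N\kappa)$ and outputs a vector making progress $\kappa^{\gamma-1}$ on the load $f_0$. Then $\Gen(P)$ can be solved in space $O(S(P^{O(1/\gamma)}))$. If the given algorithm is randomized with bounded error, so is the resulting one.
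\end{theorem}

Taking $S$ (nearly) logarithmic recovers \cite[Theorem~1]{Hua20} from a much weaker hypothesis. The instances are planar and unweighted, have degree at most six, and share one right-hand side. The relative error may be $1-\kappa^{\gamma-1}/2$ rather than inverse polynomial. At $\gamma=0$ the hypothesis is trivial up to a constant factor.

Theorem~\ref{thm:hard} follows from a reduction that makes one call to the solver. A \emph{projection} is a map in which each output bit is a constant, an input bit or a negated input bit. Its output here is one bit for each possible bar.

\begin{theorem}\label{thm:main}
There is an absolute integer constant $c$ with the following property. Let $n,w\ge1$ and $h\ge0$ be integers, and put $Q=n2^w(h+1)$. A logspace-uniform projection maps every $(n,w)$-instance to a minimally rigid cracked grid with side lengths $O(n^2w+h)$ and $\kappa(L)\le Q^c4^h$, such that:
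\begin{enumerate}
\item[(a)] From any $u$ making progress $\delta\ge Q^c4^{-h}$ on $f_0$, a solution of the instance can be computed in $\TC^0$.
\item[(b)] If $h=0$, then $Bu=e$ is consistent, where $e$ is the indicator vector of a fixed bar. From any $u$ with $\norm{Bu-e}\le Q^{-c}$, a solution of the instance can be computed in $\AC^0$.
\end{enumerate}
\end{theorem}

Part (b) improves the $\TC^0$ reduction of \cite[Theorem~2]{Hua20} to a projection followed by $\AC^0$ decoding. The grid can have size quadratic in the input length, so we claim no improvement on the running-time results of \cite{KZ17}.

The hardness is matched by an algorithm. For an integer $g\ge2$, say that a solver has \emph{advantage $g$} if it makes progress $g/(g+\kappa(L))$. For $g\le\kappa(L)$ this is about $g$ times the guarantee of a gradient step. For $g\ge\kappa(L)/\eps^2$ it gives an $\eps$-approximation.

\begin{theorem}\label{thm:tight}
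There is an absolute constant $c'$ such that:
\begin{enumerate}
\item[(a)] If $\Gen(P)$ can be solved in deterministic space $S(P)$, then advantage $g$ can be achieved on all grid systems in deterministic space $O(\log N+S(g^{c'}))$. Unconditionally, space $O(\log N+\log^2g)$ suffices.
\item[(b)] Conversely, $\Gen(P)$ reduces, by a projection and $\TC^0$ decoding, to achieving advantage $P^{c'}$ on one cracked grid with at most $P^{c'}$ vertices.
\end{enumerate}
\end{theorem}

Thus, apart from an additive $O(\log N)$, advantage $g$ on grids takes the same space as general systems of size $g^{\Theta(1)}$.

\begin{corollary}\label{cor:threshold}
Consider deterministic $O(\log N)$-space solvers for all grid systems.
\begin{enumerate}
\item[(i)] There is one with advantage $2^{\lceil\sqrt{\log N}\rceil}$.
\item[(ii)] If there is one with advantage $g(N)=2^{\omega(\sqrt{\log N})}$, where $g$ is computable in space $O(\log N)$, then $\Gen(P)$ can be solved in space $o(\log^2P)$.
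\item[(iii)] For each fixed $\gamma>0$, there is one with advantage $\lceil N^\gamma\rceil$ if and only if $\LL=\BQL$ as classes of promise problems.
\end{enumerate}
\end{corollary}

The closest earlier work on weak accuracy is by Bafna and Vyas \cite{BV21}. They show that for well-conditioned systems, error $1-1/n$ is as hard as error $1/n$. Their bounds concern running time and measure the error against the dimension. Hardness with respect to time has also been extended to Laplacians of simplicial complexes \cite{DKPZ22}.

Several ingredients of our proofs are known. Binary expansion of coefficients and a common reference variable appear in \cite{KZ17}. Describing a braced grid by the shears of its strips is due to Bolker and Crapo \cite{BC79}, and G\'asp\'ar, Radics and Recski extended it to grids with holes \cite{GRR99}. Turning a linear system into a search for a null vector is standard; see \cite{Dal24} for a recent use. The algorithm rests on the decay of inverses of banded matrices \cite{DMS84}. What we add is a layout in which one cracked row enforces an arbitrary system, and the use of a nearly null vector to turn tiny progress into high accuracy in a single call.

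\section{Reduction by projections: the easy part}\label{sec:easy}

As in \cite{Hua20}, input integers are written in sign-magnitude form. Solvers print fixed-point binary numbers on a write-only tape, and randomized solvers run in time at most exponential in their space. Unmarked norms are Euclidean or spectral. All constants in Sections~\ref{sec:easy} and~\ref{sec:main} are absolute.

The papers \cite{KZ17,Hua20} ask for $\norm{Av-\Pi b}\le\eps\norm{\Pi b}$, where $\Pi$ projects onto the range of $A$. Our additive guarantee implies this one. Indeed, either $A^+b=0$, or $\norm{A^\top b}\ge1$ by integrality, in which case $\norm{\Pi b}\ge\norm A^{-1}$ and $\norm{A^+b}\ge\norm A^{-2}$. So it suffices to increase $w$ to $O(w+\log(n/\eps))$, and to output $0$ when all computed entries are below a fixed threshold. This test is in $\AC^0$.

The reduction passes through systems whose only operation is addition.

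\begin{definition}
A \emph{sum system} has unknowns $z_1,\dots,z_m$, a constant $z_0=0$, and $m$ equations of the form
\[
z_{a_1}+\dots+z_{a_k}=z_{a'_1}+\dots+z_{a'_k}.
\]
The \emph{length} $k\ge1$ may vary between equations. The indices lie in $\{0,\dots,m\}$ and may repeat. The \emph{size} of the system is the sum of the lengths. The \emph{residual} of an equation is its left side minus its right side. For $\Gamma\ge1$, the system is \emph{$\Gamma$-stable} if $\norm z_\infty\le\Gamma\rho$ whenever all residuals have magnitude at most $\rho$.
\end{definition}

We first regularize the instance. Put
\[
d=5w+\lceil\log n\rceil+1,\qquad D=2^d,\qquad v^\circ=(I+DA^\top A)^{-1}DA^\top b .
\]

\begin{claim}\label{clm:reg}
$\norm{v^\circ-A^+b}\le2^{-w-1}$ and $\norm{v^\circ}\le\sqrt n\,4^w$.
\end{claim}
\begin{proof}
For each nonzero singular value $\sigma$, the coefficient $1/\sigma\le2^w$ in $A^+$ is replaced by $D\sigma/(1+D\sigma^2)$. This is smaller by at most $1/(D\sigma^3)\le2^{3w}/D$. Now use $\norm b\le\sqrt n\,2^w$.
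\end{proof}

\paragraph{From general systems to sum systems.}

\begin{lemma}\label{lem:sum}
For every $(n,w)$-instance and $h\ge0$ there is a sum system of size $O(n^2w+h)$, whose unknowns include $z_1=t$ and $v_1,\dots,v_n$, such that:
\begin{enumerate}
\item[(i)] The number of unknowns and the lengths of the equations depend only on $n,w,h$. Each index is either fixed or chosen from two fixed values by one input bit.
\item[(ii)] If all residuals have magnitude at most $\rho$, then $\norm{v-tv^\circ}_\infty\le Q^{O(1)}\rho$.
\item[(iii)] The system is $Q^{O(1)}2^h$-stable.
\item[(iv)] There is an assignment $z^\circ$ with $t=1$, $v=v^\circ$ and $\norm{z^\circ}_\infty\le Q^{O(1)}$ in which the last equation has residual $-2^{-h}$ and all others have residual $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Introduce further unknowns $r_1,\dots,r_n$. We simulate the homogeneous equations
\begin{equation}\label{eq:hom}
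r=tb-Av,\qquad v=DA^\top r
\end{equation}
by the first three groups below, and tie $t$ weakly to zero by the fourth. The shorter side of each equation is padded with copies of $z_0$.
\begin{itemize}
\item \emph{Doubling.} For each $s\in\{t,v_1,\dots,v_n,r_1,\dots,r_n\}$ put $s^{(0)}=s$. For $0\le i<d+w-1$, add an unknown $s^{(i+1)}$ and the equation $s^{(i+1)}=s^{(i)}+s^{(i)}$.
\item \emph{Products.} Each of the $2n^2+n$ products in \eqref{eq:hom} has the form $2^{d'}as$, where $a$ is an entry of $A$ or $b$ and $d'\in\{0,d\}$. Give it an unknown $\pi$ and an equation setting $\pi$ equal to a sum of $w$ terms. For $0\le i<w$, term $i$ is $s^{(d'+i)}$ if bit $i$ of $|a|$ is $1$, and $z_0$ otherwise.
\item \emph{Main equations.} Write the $2n$ equations \eqref{eq:hom} with each product replaced by $\pm\pi$. Reserve one position on each side for the product. The sign bit of $a$ determines which position holds $\pi$ and which holds $z_0$.
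\item \emph{Lever.} Put $t_0=t$. For $1\le i\le h$, add an unknown $t_i$ and the equation $t_{i-1}=t_i+t_i$. The last equation is $z_0=t_h$.
\end{itemize}
The $2n$ main equations and the last equation account for $v$, $r$ and $t$. Every other equation introduces one unknown, so the system is square. Its size is $O(n(d+w)+n^2w+h)=O(n^2w+h)$, and (i) holds by construction.

Suppose all residuals have magnitude at most $\rho$. By induction $|s^{(i)}-2^is|\le(2^i-1)\rho$. Hence $\pi$ is within $2^{d+w}\rho$ of $2^{d'}|a|s$. It follows that
\[
r=tb-Av+\xi,\qquad v=DA^\top r+\xi',\qquad \norm{\xi}_\infty,\norm{\xi'}_\infty\le(n+2)2^{d+w}\rho .
\]
Eliminating $r$ gives $(I+DA^\top A)(v-tv^\circ)=DA^\top\xi+\xi'$. Since $I+DA^\top A\succeq I$ and $D,\norm A\le Q^{O(1)}$, we obtain (ii).

The lever gives $|t_h|\le\rho$ and $|t_{i-1}|\le2|t_i|+\rho$, so $|t_i|\le2^{h+1}\rho$ for all $i$. By (ii), Claim~\ref{clm:reg} and the estimates above, the unknowns $v$, $r$, $s^{(i)}$ and $\pi$ are in turn bounded by $Q^{O(1)}(|t|+\rho)$. This proves (iii).

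For (iv), take $t_i=2^{-i}$, $v=v^\circ$ and $r=b-Av^\circ$, and give the doubling and product unknowns their exact values.
\end{proof}

\section{Main reduction by projections}\label{sec:main}

We now realize a sum system as a cracked grid. Call the row of cells between heights $q$ and $q+1$ \emph{strip $q$}. Its \emph{shear} is
\[
\alpha_q=x(0,q+1)-x(0,q).
\]
The unknowns will be represented by shears. A brace transfers the shear of its strip to its column. Cutting the vertical bars between neighboring columns then leaves only the sum of their shears constrained.

\begin{definition}[The grid of a sum system]\label{def:grid}
Take a sum system with $m$ unknowns and size $\ell$. In front of its equations, list the \emph{copy equations} $z_j=z_j$ for $j=0,\dots,m$, in this order. The grid has $R=2m+3$ strips and $C=\ell+m+1$ columns of cells.
\begin{itemize}
\item For $0\le j\le m$, strip $j$ is the \emph{lower strip} of $z_j$ and strip $m+2+j$ is its \emph{upper strip}. Strip $m+1$ is the \emph{crack}.
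\item From left to right, each equation $z_{a_1}+\dots+z_{a_k}=z_{a'_1}+\dots+z_{a'_k}$ receives a \emph{block} of $k$ consecutive columns. The $i$-th column of the block is braced in the upper strip of $z_{a_i}$ and in the lower strip of $z_{a'_i}$.
\item The cell $(0,m+1)$ is also braced.
\item All horizontal and vertical bars are present, except the vertical bars of the crack that lie strictly inside a block.
\end{itemize}
For a vector $u$ we define $z_j(u)=\alpha_j-\alpha_0$ for $0\le j\le m$.
\end{definition}

Let $M=\max(C,R)=O(\ell)$. Let $y_p^-=y(p,m+1)$ and $y_p^+=y(p,m+2)$ be the values just below and just above the crack. Let $e$ be the indicator vector of the rightmost vertical bar of the crack.

\begin{example}
Suppose $z_1+z_1=z_2+z_3$ occupies columns $p$ and $p+1$. If no bar is strained, its four braces give
\[
y_p^+-y_{p+2}^+=2\alpha_{m+3},\qquad y_p^--y_{p+2}^-=\alpha_2+\alpha_3 .
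\]
The crack is bridged at $p$ and $p+2$, so these quantities are equal. The copy equation of $z_1$ gives $\alpha_{m+3}=\alpha_1$, and hence $2z_1=z_2+z_3$. Had we kept the bar at $p+1$, the block would only have imposed the equalities $z_1=z_2=z_3$.
\end{example}

\begin{lemma}\label{lem:grid}
Let $u$ be any vector and let $\rho=\norm{Bu}_\infty$.
\begin{enumerate}
\item[(i)] Every residual of $z(u)$ is $O(M^2\rho)$.
\item[(ii)] There is a rigid motion $u_0$ with $\norm{u-u_0}_\infty=O(M\norm{z(u)}_\infty+M^2\rho)$.
\item[(iii)] Suppose an assignment $z$ has residual $\beta$ in the last equation and residual $0$ in all others. Then there is $u^\circ$ with $z(u^\circ)=z$, $Bu^\circ=-\beta e$ and $\norm{u^\circ}_\infty\le M\norm z_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Along a horizontal line, $x$ varies by at most $M\rho$. Along the part of a vertical line on one side of the crack, $y$ varies by at most $M\rho$. So the strain of a brace in a cell $(p,q)$ outside the crack is $-\alpha_q+y_p^\pm-y_{p+1}^\pm+O(M\rho)$, with sign $+$ above the crack and $-$ below it. Therefore
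\begin{equation}\label{eq:brace}
\alpha_q=y_p^\pm-y_{p+1}^\pm+O(M\rho)\qquad\text{for each such brace.}
\end{equation}

(i) Sum \eqref{eq:brace} over the upper braces of a block with columns $p,\dots,p+k-1$, and subtract the sum over its lower braces. Both sums telescope:
\[
\sum_{i=1}^k\alpha_{m+2+a_i}-\sum_{i=1}^k\alpha_{a'_i}
=(y_p^+-y_p^-)-(y_{p+k}^+-y_{p+k}^-)+O(kM\rho).
\]
The two brackets are strains of bars that are present, so the right side is $O(kM\rho)$. For the copy equations this says
\begin{equation}\label{eq:copy}
\alpha_{m+2+j}=\alpha_j+O(M\rho)\qquad(0\le j\le m).
\end{equation}
For any other block we substitute \eqref{eq:copy}. Each side has $k$ terms, so subtracting $\alpha_0$ from every shear changes nothing. The residual is thus $O(kM\rho)=O(M^2\rho)$.

(ii) A rigid motion adds the same amount to all shears, so it changes neither $Bu$ nor $z(u)$. Subtract one so that $x(0,0)=\alpha_0=y_0^-=0$, and put $Z=\norm{z(u)}_\infty+M\rho$. By \eqref{eq:copy}, all shears outside the crack are $O(Z)$. Every column has a brace on each side of the crack, so \eqref{eq:brace} gives $y_p^\pm-y_{p+1}^\pm=O(Z)$ for all $p$. Also $|y_0^+|\le\rho$. Hence all $y$-values are $O(MZ)$. The brace in cell $(0,m+1)$ gives
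\[
\alpha_{m+1}=y_0^+-y_1^-+O(\rho)=O(Z).
\]
So all shears are $O(Z)$, and all $x$-values are $O(MZ)$.

(iii) Set $\alpha_j=\alpha_{m+2+j}=z_j$, $\alpha_{m+1}=0$ and $x(p,q)=\sum_{q'<q}\alpha_{q'}$. Let $y$ be constant on each vertical line on each side of the crack. Its values are defined by $y_0^\pm=0$ and $y_{p+1}^\pm=y_p^\pm-\alpha_q$, where $q$ is the strip in which column $p$ is braced on that side. No bar outside the crack is strained. The first column belongs to the copy equation of $z_0$, so $y_1^-=0$, and the brace in the crack is not strained either. At the right end $p$ of a block, $y_p^+-y_p^-$ is minus the sum of the residuals of that block and the blocks before it. This is $0$ for every block except the last, where it is $-\beta$. Finally, each coordinate is a signed sum of at most $M$ values of $z$.
\end{proof}

\begin{lemma}\label{lem:cond}
The grid of a $\Gamma$-stable sum system is minimally rigid, and the smallest nonzero eigenvalue of $L$ is $\Omega(\Gamma^{-2}M^{-8})$. Moreover, $2\le\norm L\le12$ for every grid system.
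\end{lemma}

\begin{proof}
Let $u$ be orthogonal to the rigid motions. By stability and Lemma~\ref{lem:grid}(i), $\norm{z(u)}_\infty=O(\Gamma M^2\rho)$. Part (ii) of that lemma then gives
\[
\norm u\le\norm{u-u_0}\le\sqrt{2N}\,\norm{u-u_0}_\infty=O(\Gamma M^4)\norm{Bu}.
\]
This identifies the kernel and bounds the eigenvalue.

The full square grid has $2RC+R+C$ bars. There are $2m+1=R-2$ blocks, so we remove $C-R+2$ bars. We add $2C+1$ braces. The total is $2RC+2R+2C-1=2N-3$.

For the last statement, each row of $B$ has squared norm at least $2$. Each vertex meets at most two bars of each kind, so
\[
u^\top Lu\le4\sum_{(p,q)}\bigl(x^2+y^2+(x-y)^2\bigr)\le12\norm u^2. \qedhere
\]
\end{proof}

\section{Weak approximate solvers, and more restrictive classes}\label{sec:classes}

The lever gives the grid a soft mode, and this mode encodes $v^\circ$. Any vector that noticeably beats a gradient step must follow the mode closely.

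\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Definition~\ref{def:grid} to the system of Lemma~\ref{lem:sum}. By Lemma~\ref{lem:sum}(i), the dimensions of the grid and the cut bars do not depend on the input bits. Each brace is either fixed or placed in one of two cells according to one bit. So the map is a projection, and its wiring can be computed with logarithmically long counters. We have $M=O(n^2w+h)\le Q^{O(1)}$ and $\Gamma=Q^{O(1)}2^h$. By Lemma~\ref{lem:cond}, the grid is minimally rigid and $\kappa(L)\le Q^{O(1)}4^h$.

For a vector $u$, write $t$ and $v$ for the corresponding entries of $z(u)$. Each entry is a signed sum of four coordinates of $u$. In particular $t=\alpha_1-\alpha_0=f_0^\top u$. This vanishes on rigid motions, so $f_0$ is in the range of $L$. Lemmas~\ref{lem:grid}(i) and~\ref{lem:sum}(ii) give an absolute constant $c_1$ such that
\begin{equation}\label{eq:read}
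\norm{v-tv^\circ}_\infty\le Q^{c_1}\norm{Bu}\qquad\text{for all }u.
\end{equation}
Lemmas~\ref{lem:sum}(iv) and~\ref{lem:grid}(iii) give a vector $u^\circ$ with
\begin{equation}\label{eq:soft}
z(u^\circ)=z^\circ,\qquad f_0^\top u^\circ=1,\qquad Bu^\circ=2^{-h}e,\qquad\norm{u^\circ}\le Q^{O(1)}.
\end{equation}

(a) By \eqref{eq:soft}, $G^*\ge G(4^hu^\circ)=4^h$. If $u$ makes progress $\delta$, then
\begin{equation}\label{eq:amgm}
2t\;\ge\;\norm{Bu}^2+\delta4^h\;\ge\;2\sqrt\delta\,2^h\norm{Bu}.
\end{equation}
The first inequality shows that $t>0$. Dividing \eqref{eq:read} by $t$ gives
\[
\norm{v/t-v^\circ}_\infty\le Q^{c_1}2^{-h}\delta^{-1/2}\le Q^{c_1-c/2}\le2^{-w-2}
\]
once $c\ge2c_1+6$. We output $v/t$, computed to within $2^{-w-2}$. Division is in uniform $\TC^0$ \cite{HAB02}. By Claim~\ref{clm:reg}, the total error is at most $2^{-w}$.

(b) For $h=0$ we have $Bu^\circ=e$. If $\norm{Bu-e}\le Q^{-c}$, apply Lemma~\ref{lem:grid}(i) to $u-u^\circ$. Stability gives $\norm{z(u)-z^\circ}_\infty\le Q^{O(1)-c}$, which is at most $2^{-w-1}$ for large $c$. So $v$ itself solves the instance. Adding four numbers is in $\AC^0$.
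\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By padding, we may assume that $P$ is a power of two larger than a constant depending on $\gamma$. Apply Theorem~\ref{thm:main} with $n=2^w=P$ and $h=\lceil(3c/\gamma)\log P\rceil$, so that $Q\le P^3$. Give the solver the bound $\kappa=Q^c4^h$. Then $N\kappa\le P^{O(1/\gamma)}$ and
\[
\kappa^\gamma\ge4^{\gamma h}\ge P^{6c}\ge Q^{2c},\qquad\text{so}\qquad\kappa^{\gamma-1}\ge Q^c4^{-h}.
\]
Thus part (a) applies. We produce the bits of the grid on demand and run the solver once for each coordinate $v_j$.

The solver's numbers may be long, but few of their bits matter. By \eqref{eq:amgm}, $t\ge\delta4^h/2$ and $\norm{Bu}^2\le2t$. By Cauchy--Schwarz, $t^2\le G^*\norm{Bu}^2$, so $t\le2G^*=O(\kappa)$. Also $|v_j|\le t(\norm{v^\circ}+1)$. With $\gamma$ fixed, $t$ therefore lies between $P^{-O(1)}$ and $P^{O(1)}$, and $|v_j|\le P^{O(1)}$. So it suffices to compute $t$ and $v_j$ modulo a polynomially large power of two, to $O(\log P)$ fractional bits. We keep only $O(\log P)$ bits on each side of the binary point, for a constant number of coordinates. This proves the deterministic case.

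If the solver succeeds with probability $2/3$, apply the above with $4P$ in place of $P$. One run then estimates $(A^+b)_j$ to within $1/(4P)$ with probability $2/3$. For each multiple $\theta$ of $1/(4P)$ in $[-2P^3,2P^3]$, take a majority vote of $O(\log P)$ fresh runs on whether the estimate is at least $\theta$. Output the largest accepted $\theta$, or $0$ if there is none. All coordinates are correct to within $1/P$, except with a probability that can be made any inverse polynomial.
\end{proof}

The solvers ``in expectation'' of \cite{Hua20} are covered by Markov's inequality. Our output also has small expected error, because it is always bounded.

\paragraph{The three classes.}
The rows of $B$ are exactly the three types of 2-commodity equations, with unit weights. The strain of a bar between points $i$ and $j$ is $\langle u(i)-u(j),i-j\rangle$, so $L$ is the stiffness matrix of a planar truss.

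A total variation matrix \cite{KZ17} has the form $\sum_iB_i^\top(\Lambda_i-s_is_i^\top)B_i$. Here the $B_i$ are the incidence matrices of the parts of a partition of the edges of a graph, and the $\Lambda_i$ are diagonal with $\Lambda_i\succeq s_is_i^\top$. To write $L$ in this form, take one graph vertex for each coordinate of $u$. A horizontal or vertical bar is a part with one edge, $\Lambda_i=1$ and $s_i=0$. A brace is a part with two edges, one for $x$ and one for $y$, with $\Lambda_i=2I$ and $s_i=(1,1)^\top$.

\paragraph{From square grids to equilateral trusses.}
Move the vertices by the map $T=\left(\begin{smallmatrix}1&1/2\\0&\sqrt3/2\end{smallmatrix}\right)$, after which all bars have length one. The stiffness matrix with unit stiffnesses is obtained from $L$ by substituting $u(i)=T^\top\tilde u(i)$. This preserves progress and all $x$-coordinates, and changes the condition number by a factor of at most $3$. So Theorem~\ref{thm:hard} holds for subgraphs of the triangular lattice made of identical bars. With only two bar directions, the analogous substitution would give a direct sum of two graph Laplacians.

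\paragraph{From cracked grids to full meshes.}
The papers \cite{KZ17,Hua20} also treat \emph{strict} 2-commodity systems, in which every edge carries all three equation types. These and fully triangulated trusses remain hard if two weights are allowed. Let $L_0$ be either the matrix of the grid with all possible bars, or the 2-commodity Laplacian with all three unit-weight equations on each of those bars. For $W$ a power of $4$, put $L'=L_0+(W-1)L$. Then $L'=B'^\top B'$, where the integer matrix $B'$ has the rows of $B$ scaled by $\sqrt W$ and the other equations unscaled.

\begin{proposition}\label{prop:strict}
With a larger constant $c$ and a suitable $W=Q^{O(1)}4^h$, the condition number bound and part (a) of Theorem~\ref{thm:main} hold for $L'$. Hence Theorem~\ref{thm:hard} holds for both families of matrices $L'$. Part (b) holds for least-squares solutions of $B'u=\sqrt We$ with relative error $Q^{-c}$.
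\end{proposition}

\begin{proof}
We have $L\preceq L_0\preceq36I$, so $WL\preceq L'\preceq WL+36I$. Using the bound in \eqref{eq:soft}, choose $W$ so that $36\norm{u^\circ}^2\le W4^{-h}$. Then $u^{\circ\top}L'u^\circ\le2W4^{-h}$, and the optimum for $L'$ is at least $4^h/(2W)$. Progress $\delta$ now gives
\[
2t\ge W\norm{Bu}^2+\frac{\delta4^h}{2W}\ge\sqrt{2\delta}\,2^h\norm{Bu}.
\]
This replaces \eqref{eq:amgm}, at the cost of a factor $\sqrt2$ in the error.

The smallest nonzero eigenvalue of $L_0$ is at least $M^{-O(1)}$. In the strict case this holds because $L_0$ is the tensor product of a connected graph Laplacian and $\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$. In the truss case, apply Lemma~\ref{lem:cond} to the $1$-stable system with equations $z_j=z_0$, padded with $z_0$ to the same lengths as ours. Its grid is contained in the full one and has the same kernel. Since $L'\succeq L_0$ and the two have the same kernel, $\kappa(L')\le WM^{O(1)}$. The proof of Theorem~\ref{thm:hard} now applies, with $t$ still polynomially bounded above and below.

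For (b), note that $\norm{B'u^\circ-\sqrt We}\le6\norm{u^\circ}$. A least-squares solution with relative error $\eps$ therefore has $\norm{Bu-e}\le\eps+6\norm{u^\circ}/\sqrt W$. For large enough $W=Q^{O(1)}$, this meets the original hypothesis of (b).
\end{proof}

\section{A matching algorithm}

To obtain advantage $g$ we solve a shifted system. Each row of its inverse is essentially determined by a window of size $g^{O(1)}$.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
(a) Let $H=L+I/g$, whose spectrum lies in $[1/g,13]$. For a large absolute constant $K$, put
\[
\tau=g^{-K},\qquad\Delta=\lceil13g\ln(g/\tau)\rceil,\qquad\varphi(s)=\frac1{13}\sum_{k=0}^{\Delta}\Bigl(1-\frac s{13}\Bigr)^k .
\]
On $[1/g,13]$ we have $0\le1/s-\varphi(s)=(1-s/13)^{\Delta+1}/s\le\tau$.

For a coordinate $i$, let $V_i$ be the set of coordinates whose vertices are within $\ell_\infty$-distance $\Delta$ of the vertex of $i$. Then $|V_i|\le J:=2(2\Delta+1)^2$, and $j\in V_i$ if and only if $i\in V_j$. Let $H_i$ be the principal submatrix of $H$ on $V_i$. Its spectrum also lies in $[1/g,13]$. A walk of at most $\Delta$ steps from $i$ stays in $V_i$. So row $i$ of $\varphi(H)$ is row $i$ of $\varphi(H_i)$, extended by zeros.

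The integer matrix $gH_i$ has entries of magnitude at most $13g$ and singular values at least $1$. Computing row $i$ of $H_i^{-1}$ to entrywise error $\tau$ is therefore an instance of $\Gen(g^{O(1)})$. Let $Y$ be the matrix formed by these computed rows, extended by zeros. The entries of $Y-\varphi(H)$ have magnitude at most $2\tau$, and each row and column has at most $J$ nonzero entries. Hence
\[
\norm{Y-H^{-1}}\le2\tau J+\tau\le\frac1{26g}.
\]
The last step holds for all $g\ge2$ when $K$ is large, since $J=O(K^2g^2\log^2g)$.

Output $u=Yf$. Let $F=f^\top H^{-1}f$, so that $F\ge\norm f^2/13$. Then
\[
G(u)\ge2f^\top u-u^\top Hu=F-\norm{u-H^{-1}f}_H^2\ge F-\frac{13\norm f^2}{(26g)^2}\ge\Bigl(1-\frac1{4g^2}\Bigr)F .
\]
Write $\kappa=\kappa(L)$. The nonzero eigenvalues of $L$ are at least $2/\kappa$, and $f$ is in the range of $L$. So $F\ge\frac{2g}{2g+\kappa}G^*$. Since $\frac1{4g^2}\le\frac1{2g+2}\le\frac\kappa{2g+2\kappa}$, we conclude that
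\[
G(u)\ge\frac{2g+\kappa}{2g+2\kappa}\cdot\frac{2g}{2g+\kappa}\,G^*=\frac g{g+\kappa}\,G^* .
\]

The entries of each $H_i$ are produced on demand in space $O(\log N+\log g)$. Multiplication and iterated addition take logarithmic space. So the total space is $O(\log N+S(g^{O(1)}))$. Exact inversion of $I+DA^\top A$ \cite{Csa76,Ber84} and Claim~\ref{clm:reg} show that we may take $S(P)=O(\log^2P)$.

(b) Assume $P$ is a sufficiently large power of two, and apply Theorem~\ref{thm:main} with $n=2^w=P$ and $h=3c\log P$. Then $4^h\ge2Q^c$. Any advantage $g\ge2Q^{2c}$ gives progress
\[
\frac g{g+\kappa(L)}\ge\frac1{1+4^h/(2Q^c)}\ge Q^c4^{-h},
\]
so Theorem~\ref{thm:main}(a) applies. Both $2Q^{2c}$ and $N$ are $P^{O(1)}$.
\end{proof}

For the corollary we use the following known results.

\begin{fact}[\cite{TS13,FL18,FR21}]\label{fact:bql}
Consider $n\times n$ matrices with Gaussian rational entries and singular values in $[n^{-O(1)},1]$. An entry of the inverse can be approximated to inverse polynomial additive error in bounded-error quantum logspace. Comparing the magnitude of such an entry with a given threshold, under the promise of an inverse polynomial gap, is $\BQL$-complete under logspace reductions.
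\end{fact}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Part (i) is immediate from Theorem~\ref{thm:tight}(a).

For (ii), take the grid of Theorem~\ref{thm:tight}(b). Add isolated vertices to obtain the smallest square array that contains it and has $g(N)\ge P^{c'}$. This changes neither $\kappa(L)$ nor the function $G$. The growth of $g$ implies $\log N=o(\log^2P)$, and the whole computation takes space $O(\log N+\log P)$.

For (iii), the same padding shows that a logspace solver with advantage $\lceil N^\gamma\rceil$ puts $\Gen$ in logspace. Theorem~\ref{thm:tight}(a) gives the converse. It remains to show that $\Gen$ is in logspace exactly when $\LL=\BQL$.

The complete problem of Fact~\ref{fact:bql} reduces to $\Gen$: separate real and imaginary parts, round to $O(\log n)$ bits, and scale to integers. Conversely, suppose $\LL=\BQL$. By Fact~\ref{fact:bql}, applied after scaling, we can compare an entry of $(I+DA^\top A)^{-1}$ with a threshold in logspace, up to any inverse polynomial gap. Scanning over thresholds gives these entries, and hence $v^\circ$, to inverse polynomial accuracy. Claim~\ref{clm:reg} finishes the proof.
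\end{proof}

\end{document}
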